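# A SHORT PROOF OF THE WORST-CASE BOUNDS FOR NEXT-FIT INCREASING WITH MONOTONE CONCAVE BIN COSTS

Claude

*Autonomous unpublished manuscript*

We study bin packing when a bin holding $j$ items costs $f(j)$, where $f$ is nondecreasing and concave, $f(0)=0$ and $f(1)=1$. Anily, Bramel and Simchi-Levi proved that the next-fit increasing heuristic has an absolute performance ratio of at most 1.75 and an asymptotic performance ratio of at most $\gamma=1.691\ldots$ for every such $f$. We give a short, self-contained proof of their theorem in a slightly stronger form: if the optimal cost is $Z^*$, the heuristic pays at most $\min\{1.75Z^*,\ \gamma Z^*+2\}$. The proof consists of one counting lemma, used twice, and one weighting argument. It assumes no result on classical bin packing.

In the bin packing problem, items with sizes in $(0,1]$ are to be distributed among bins of unit capacity. The classical objective counts the nonempty bins. Anily, Bramel and Simchi-Levi (1994), with applications to reliability, quality control and cryptography in mind, instead charge each bin a monotone concave function of the number of items it holds. Several standard heuristics then have no finite guarantee. The main result of their paper, Theorem 6, is that **next-fit increasing (NFI)** performs well for all of these cost functions at once.

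Their proof compares **NFI** with an auxiliary infeasible packing by means of two inductions and a case analysis. It also imports the worst-case bounds of Johnson et al. (1974) and of Baker and Coffman (1981). In this paper we prove the whole theorem directly. The main step is to count the items that **NFI** has not yet packed when it closes its $j$th bin.

Section 1 describes the model and fixes the notation, and Section 2 reviews the earlier proof and the ideas we borrow. Section 3 contains the counting lemma. In Section 4 we treat the classical objective, and in Section 5 we prove the main result, Theorem 3. Section 6 closes with two remarks.

## 1. THE MODEL AND NOTATION

Let $L=(w_1,\ldots,w_n)$ be a nonempty list of item sizes, indexed so that $0<w_1\le\cdots\le w_n\le1$. We write $w(S)$ for the total size of a set $S$ of items, and call $S$ *feasible* if $w(S)\le1$. A *packing* is a partition of $L$ into feasible sets, called bins.

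Let $\mathcal F$ be the class of nondecreasing concave functions on the nonnegative integers with $f(0)=0$ and $f(1)=1$. Under $f\in\mathcal F$, a bin $S$ costs $f(|S|)$, and a packing costs the sum over its bins. The class contains the *flat* cost functions
$$f_k(j)=\min\{j,k\},\qquad k=1,2,\ldots,$$
of which $f_1$ gives the classical problem.

**NFI** takes the items in the order $1,\ldots,n$. It adds each item to the most recently opened bin if the item fits there, and opens a new bin otherwise. Throughout, $X_1,\ldots,X_m$ are its bins in the order of opening. The first item of $X_{j+1}$ does not fit in $X_j$, and later items are no smaller. Hence
$$w(X_j)+w_l>1\quad\text{for every item } l \text{ packed after bin } j. \tag{1}$$

Let $Z_f^{\mathrm{NFI}}(L)$ be the cost of this packing, $Z_f^*(L)$ the minimum cost of a packing, and $R_f^{\mathrm{NFI}}(L)=Z_f^{\mathrm{NFI}}(L)/Z_f^*(L)$. For $f=f_1$ the two costs are written $b^{\mathrm{NFI}}(L)=m$ and $b^*(L)$. The *asymptotic performance ratio* is
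$$R_f^{\mathrm{NFI}}(\infty)=\lim_{N\to\infty}\ \sup\{R_f^{\mathrm{NFI}}(L): Z_f^*(L)\ge N\}.$$

Finally, let $t_1=1$ and $t_{i+1}=t_i(t_i+1)$, and put
$$\gamma=\sum_{i\ge1}\frac1{t_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots.$$
Since $1/(t_i+1)=1/t_i-1/t_{i+1}$, we have
$$\sum_{i=1}^{r-1}\frac1{t_i+1}=1-\frac1{t_r}\qquad\text{for all } r\ge1. \tag{2}$$

## 2. BRIEF OVERVIEW OF EARLIER WORK

Table I lists the ingredients of the original proof and what takes their place here.

**Table I.** Ingredients of the Two Proofs

| Step | Anily, Bramel and Simchi-Levi | This paper |
|---|---|---|
| Comparison with the optimum | Procedures **A** and **B**, Properties 1 and 2, Lemma 2, Theorem 2 | Lemma 1 |
| **NFI** is the best consecutive packing | Lemma 3, Corollary 2 | Not needed |
| Ratio 1.75 for $f_1$ | Theorem 3 (four cases, one subdivided) | Theorem 1 (no cases) |
| Ratios 1.7 and $\gamma$ for $f_1$ | Quoted from Johnson et al. and, through Property 3, from Baker and Coffman | Lemmas 2 and 3, Theorem 2 |
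| Ratio $1+1/k$ for $f_k$ | Lemma 4 | Lemma 4 |
| Reduction to flat costs | Lemma 1, Theorem 1 | A convex combination |

Later work offers substitutes for some of these steps. Epstein and Levin (2012) obtain a lower bound from a fractional version of **NFI**, but quote the original analysis for **NFI** itself. Sgall (2014) gives a short proof of the asymptotic ratio 1.7 of first-fit, and Dósa and Sgall (2013) show by a more delicate argument that its absolute ratio is also 1.7. These first-fit bounds apply to **NFI** under $f_1$, but do not reach $\gamma$.

Several ideas below are borrowed. The use of flat costs, the bound $1+1/k$ and the device of overfilling each bin by one item come from Anily, Bramel and Simchi-Levi; our Lemma 1 is a relative of their Property 2. The weighting argument follows the plan of Baker and Coffman, and the lists showing that $\gamma$ is tight are the standard ones. We know the particular weight function from the work of Epstein and Levin (2008) on bin packing with conflicts, and Galambos and Woeginger (1993) use a closely related one. Lemma 3 is the usual estimate for weights of this kind (see also Lee and Lee 1985).

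Our contribution is to apply the overfilling device to the **NFI** packing itself and to derive Theorem 1 and Lemma 4 from it in a few lines each. We also shift the bins by one item in Lemma 2, so that the weights apply to **NFI** without a detour through next-fit decreasing.

## 3. PRELIMINARIES

The following lemma is the only tool needed for the bound 1.75 and for the flat costs other than $f_1$.

**Lemma 1.** *Let $j\ge1$ be an integer. If deleting some $d$ items from $L$ leaves a total size of at most $j$, then* **NFI** *packs at most $d+j-1$ items after bin $j$.*

**Proof.** Suppose it packs at least $d+j$. Let $T$ consist of the items of $X_1,\ldots,X_j$ together with the next $j$ items of the list. Assigning one of these $j$ items to each of the $j$ bins and using (1), we get $w(T)>j$. However, $T$ is contained in $\{1,\ldots,n-d\}$, the set of the $n-d$ smallest items, whose total size is at most $j$ by hypothesis. This is a contradiction. ∎

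## 4. BOUNDS FOR THE CLASSICAL BIN PACKING PROBLEM

### 4.1. The Absolute Bound

**Theorem 1.** *For every list $L$, $\ b^{\mathrm{NFI}}(L)\le1.75\,b^*(L)$.*

**Proof.** Write $b=b^*(L)$, and let $a$ be the number of items that are alone in their **NFI** bins. By (1), any two of them have total size greater than 1, so $a\le b$. Put $i=\lfloor a/2\rfloor$ and $j=b-i\ge1$. Since $w(L)\le b$, deleting $2i$ of these items leaves a total size of at most $j$.

All but $a$ of the **NFI** bins hold two or more items, so at least $2(m-j)-a$ items are packed after bin $j$. Lemma 1 therefore gives $2(m-j)-a\le2i+j-1$. Substituting $j=b-i$, we obtain
$$2m\le3b+(a-i-1)\le3b+\frac a2\le\frac72\,b. \qquad ∎$$

### 4.2. The Asymptotic Bound

An item of size $x$ has *type* $t$, a positive integer, if $1/(t+1)<x\le1/t$. Types never increase along the list. An item of type $t$ receives a *bonus* of $1/(t(t+1))$, which satisfies
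$$\frac{x}{t+1}\le\frac1{t(t+1)}\le\frac xt. \tag{3}$$
The *weight* of an item is its size plus its bonus, and $W(S)$ denotes the total weight of a set $S$. An item of type $t$ weighs more than $1/(t+1)+1/(t(t+1))=1/t$.

**Lemma 2.** *For every list $L$, $\ W(L)\ge b^{\mathrm{NFI}}(L)-2$.*

**Proof.** For $j<m$, form $Y_j$ from $X_j$ by removing its first item and adding the first item of $X_{j+1}$. The sets $Y_1,\ldots,Y_{m-1}$ are disjoint. Fix $j$, and let $t$ be the type of the removed item. Every item of $Y_j$ has type at most $t$, and (1) gives $w(Y_j)>1-1/t$.

**Case 1.** (The added item has type $t$.) Then every item of $Y_j$ has type $t$. Each has size at most $1/t$, so there are at least $t$ of them, and $W(Y_j)>1$.

**Case 2.** (The added item has type less than $t$.) Then $t\ge2$, and the first inequality in (3) gives
$$W(Y_j)>\Bigl(1+\frac1{t+1}\Bigr)\Bigl(1-\frac1t\Bigr)=1-\frac2{t(t+1)}.$$

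Because types never increase, Case 2 occurs at most once for each $t$. Hence
$$W(L)\ge m-1-\sum_{t\ge2}\frac2{t(t+1)}=m-2. \qquad ∎$$

**Lemma 3.** *Every feasible set $S$ has $W(S)\le\gamma$.*

**Proof.** Let $r$ be the least index such that $S$ has no item of type $t_r$. Set aside one item of each of the types $t_1,\ldots,t_{r-1}$. Their bonuses are $1/t_2,\ldots,1/t_r$.

By (2), the remaining items have total size at most $1/t_r$. None of them has type $t_r$, so each has type at least $t_r+1$. By the second inequality in (3), their bonuses total at most $1/(t_r(t_r+1))=1/t_{r+1}$. Adding $w(S)\le1$, we get
$$W(S)\le 1+\frac1{t_2}+\cdots+\frac1{t_{r+1}}\le\gamma. \qquad ∎$$

**Theorem 2.** *For every list $L$, $\ b^{\mathrm{NFI}}(L)\le\gamma\,b^*(L)+2$. Moreover, $R_{f_1}^{\mathrm{NFI}}(\infty)=\gamma$.*

**Proof.** Lemmas 2 and 3 give $m-2\le W(L)\le\gamma\,b^*(L)$.

For tightness, fix $r$, let $N$ be a positive multiple of $t_r$, and put $\epsilon=1/(r\,t_{r+1})$. For each $i\le r$, take $N$ items of size $1/(t_i+1)+\epsilon$. These have type $t_i$, because $\epsilon\le1/t_{i+1}$. By (2), one item of each size fills a bin exactly, so $b^*(L)=N$.

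On the other hand, $t_i$ items of type $t_i$ fit in a bin and leave no room for any later item. Since $t_i$ divides $N$, **NFI** uses exactly $N\sum_{i\le r}1/t_i$ bins. Both $N$ and $r$ can be arbitrarily large, so the asymptotic ratio is at least $\gamma$. ∎

## 5. ANALYSIS OF THE GENERAL COST MODEL

We now state the main result. Its last two assertions contain Theorem 6 of Anily, Bramel and Simchi-Levi.

**Theorem 3.** *For every list $L$ and every $f\in\mathcal F$,*
$$Z_f^{\mathrm{NFI}}(L)\le\min\{1.75\,Z_f^*(L),\ \gamma\,Z_f^*(L)+2\}. \tag{4}$$
*Consequently,*
$$R_f^{\mathrm{NFI}}(L)\le\min\Bigl\{1.75,\ \gamma+\frac2{b^*(L)}\Bigr\}\le\min\Bigl\{1.75,\ 1.7+\frac2{b^*(L)},\ \gamma+\frac3{b^*(L)}\Bigr\},$$
*and $R_f^{\mathrm{NFI}}(\infty)\le R_{f_1}^{\mathrm{NFI}}(\infty)=\gamma$.*

We first deal with the flat cost functions, by a second application of Lemma 1.

**Lemma 4.** *For every list $L$ and every integer $k\ge1$, $\ Z_{f_k}^{\mathrm{NFI}}(L)\le(1+1/k)\,Z_{f_k}^*(L)$.*

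**Proof.** In an optimal packing for $f_k$, suppose that $j$ bins hold at least $k$ items each and the other bins hold $d$ items in all. Then $Z_{f_k}^*(L)=kj+d$, and deleting those $d$ items leaves a total size of at most $j$.

Thus **NFI** packs at most $d+j$ items outside its first $j$ bins, by Lemma 1 if $j\ge1$ and because $d=n$ if $j=0$. It pays at most $k$ for each of its first $j$ bins and at most 1 for each remaining item. Therefore
$$Z_{f_k}^{\mathrm{NFI}}(L)\le kj+d+j\le\Bigl(1+\frac1k\Bigr)(kj+d). \qquad ∎$$

**Proof of Theorem 3.** Inequality (4) holds for $f_1$ by Theorems 1 and 2. It holds for $f_k$ with $k\ge2$ by Lemma 4, since $1+1/k\le3/2<\gamma$.

For a general $f\in\mathcal F$, let $\Delta_k=f(k)-f(k-1)$ for $1\le k\le n$, and let $\Delta_{n+1}=0$. The numbers $c_k=\Delta_k-\Delta_{k+1}$ are nonnegative by concavity and monotonicity, and their sum is $\Delta_1=1$. On $\{0,\ldots,n\}$ we have $f=\sum_{k=1}^n c_kf_k$, because both sides vanish at 0 and have $j$th increment $\sum_{k\ge j}c_k=\Delta_j$. The cost of every packing decomposes in the same way, so
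$$Z_f^{\mathrm{NFI}}(L)=\sum_{k=1}^n c_kZ_{f_k}^{\mathrm{NFI}}(L)\qquad\text{and}\qquad Z_f^*(L)\ge\sum_{k=1}^n c_kZ_{f_k}^*(L).$$
Averaging each of the two bounds in (4) over the $f_k$, with coefficients $c_k$, proves (4) for $f$.

Every nonempty bin costs at least 1, so $Z_f^*(L)\ge b^*(L)$. Dividing (4) by $Z_f^*(L)$ and using $\gamma<1.7$ gives the bounds on $R_f^{\mathrm{NFI}}(L)$. Letting $Z_f^*(L)\to\infty$ in (4) gives $R_f^{\mathrm{NFI}}(\infty)\le\gamma$, and equality holds for $f_1$ by Theorem 2. ∎

## 6. EXTENSIONS AND CONCLUSIONS

The additive constant in (4) does not depend on $f$. This form of the bound is convenient when $f$ is unbounded: the optimal cost can then be large while $b^*(L)$ stays small, and (4) still yields the asymptotic ratio at once.

If one is willing to quote a harder result, the constant 1.75 can be lowered. By (1), **NFI** coincides with first-fit on the sorted list. Dósa and Sgall prove that first-fit uses at most $\lfloor1.7\,b^*(L)\rfloor$ bins on every list. Using this in place of Theorem 1, either in our proof or in the original one, gives $Z_f^{\mathrm{NFI}}(L)\le1.7\,Z_f^*(L)$ for all $f\in\mathcal F$. Nothing in Sections 3–5 depends on this remark.
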